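# Minimax rates for the expected number of recurrent events in common-baseline Andersen–Gill models with arbitrary bounded covariate effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators of the expected number of recurrent events are shown to be root-$n$ consistent when the intensities are estimated faster than $n^{-1/4}$. We determine how far this requirement can be relaxed in an Andersen–Gill model with randomized treatment. In this model, recurrence, death and censoring share an unspecified baseline intensity, and each has bounded, time-constant main effects of the covariates and of the truncated event count.

Let $\ell_n=\log n/\log\log n$, and assume nothing further about the covariate effects. If past events multiply the death and censoring intensities by the same factors, no estimator is uniformly consistent. If the factors differ after the first event, the minimax rate is $n^{-1/6}e^{-\Theta(\ell_n)}$. It improves to $n^{-1/2}e^{\Theta(\ell_n)}$ when the count effects are known or the three covariate relative risks are uniformly non-collinear. If the factors differ only after a later event, the rate is $e^{-\Theta(\ell_n)}$.

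When the factors differ, an initial estimator of the covariate effects permits root-$n$ estimation exactly when its supremum-norm error is $O(n^{-a})$ for some $a>0$. When they agree, error $O(n^{-1/4})$ is necessary. For three separate baselines, bounded above and below, we prove uniform consistency under a rank condition.

## 1 Introduction

A patient who has been readmitted to hospital may be more likely to be readmitted again, to die, and to leave the study. Estimators of the expected number of such events must then account for the dependence of censoring on the event history. Rytgaard and van der Laan (2024) do so by targeted maximum likelihood estimation, with Andersen–Gill intensities that depend on a summary such as the truncated number of past events. Their inference requires intensities of finite sectional variation norm, estimated faster than $n^{-1/4}$. In this work we ask how much of this regularity is needed for the effects of baseline covariates.

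Two lines of research suggest opposite answers. The first adjusts for measured variables. It extends the estimator of Cook and Lawless (1997) by weighting and augmentation (Miloslavsky et al., 2004; Cortese and Scheike, 2022; Baer et al., 2023), and the known lower bounds for such adjustment are discouraging. For a mean with outcomes missing at random, no estimator is uniformly consistent without regularity (Robins and Ritov, 1997). Root-$n$ estimation with $d$ covariates needs average Hölder smoothness $d/4$ (Robins et al., 2009). If only the error rates of the initial estimators are known, their product cannot be improved in standard problems (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024).

The second line treats heterogeneity as unmeasured. Dependent competing risks are not identified in general (Tsiatis, 1975), but proportional hazards restore identification when regressors or repeated spells are available (Heckman and Honoré, 1989; Abbring and van den Berg, 2003). Heckman and Borjas (1980) study dependence on the number of earlier spells, and Brinch (2007) obtains identification from time-varying covariates. For recurrent events, Wang et al. (2001) let censoring depend on a frailty but not directly on past events. Bonhomme, Dano and Graham (2025) characterize the moment conditions that remain valid under feedback in panel models, including multi-spell duration models. In our setting death and censoring each end follow-up, so neither is ever repeated.

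We show that the answer depends on whether death and censoring respond differently to past events. We work in a submodel of that of Rytgaard and van der Laan, with randomized treatment, bounded main effects and a common unspecified baseline. If the responses agree, their exponent $1/4$ cannot be lowered. If the responses differ, any polynomial supremum-norm rate suffices for root-$n$ estimation, and no slower rate does. Uniformly consistent estimation is then possible even with no regularity of the covariate effects, and we find the minimax rates up to the constant multiplying $\ell_n$ in the exponent. We are not aware of earlier minimax results for this problem.

The closest work on relaxing the $n^{-1/4}$ condition concerns higher-order orthogonality (Waterman and Lindsay, 1996; Mackey et al., 2018). In particular, Bonhomme, Jochmans and Weidner (2024) obtain orthogonality of any order in parametric conditional likelihoods, under an invertibility condition. Our sufficiency result rests on the same principle. It adds an unspecified baseline, an explicit criterion and a converse.

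The proofs have two components. The upper bounds use polynomial extrapolation of analytic functions (see Demanet and Townsend, 2019) and an inequality for the count effects, which produces the exponent $1/6$. The lower bounds combine the random covariate effects of Robins and Ritov (1997) with moment matching (Lepski et al., 1999; Cai and Low, 2011).

Sections 2 and 3 give the model and the target parameter. Section 4 states the results, Section 5 defines the estimator, and Section 6 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2 Setting and notation

Consider $n$ independent subjects in one arm of a randomized trial, followed over $[0,\tau]$. For each we observe covariates $L\in\mathbb R^d$ and counting processes $N^y,N^d,N^c$ for recurrence, death and censoring. Follow-up stops at the first jump $T^{\rm end}$ of $N^d+N^c$. Fix an integer $m\ge1$, a constant $M>0$ and a nonempty compact set $B\subset\mathbb R^{3m}$.

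**Assumption A.** For $x=y,d,c$, the cumulative intensity of $N^x$ is
$$
\Lambda^x(dt\mid\mathcal F_{t-})=1\{T^{\rm end}\ge t\}\exp\big\{f^x(L)+\beta^x_{N^y(t-)\wedge m}\big\}\,\Lambda(dt).\tag{1}
$$
The baseline $\Lambda$ is absolutely continuous with $\Lambda(0)=0$ and $\Lambda(\tau)=1$. The functions $f^x$ are measurable with $|f^x|\le M$. The coefficients satisfy $\beta_0^x=0$ and $\beta=(\beta^x_j)_{1\le j\le m,\,x}\in B$.

We write $\mathcal M(B)$ for this model, in which $\Lambda$, $f$, $\beta$ and the law of $L$ are unknown. The different responses of censoring and death are measured by
$$\gamma_j=\beta_j^c-\beta_j^d,\qquad j=1,\dots,m.$$
The primary simulation of Rytgaard and van der Laan (2024) has $m=1$ and $\gamma_1=0.4$. It is of the form (1) if its Weibull baselines have a common shape.

Let $Z^x=e^{f^x(L)}$ and $Z=(U,V,W)=(Z^y,Z^d,Z^c)$. For $j,k\ge0$ put
$$
r_j^x=\exp(\beta^x_{j\wedge m}),\qquad Z_j^x=r_j^xZ^x,\qquad S_j=\sum_xZ_j^x,\qquad \Pi_k=\prod_{j<k}Z_j^y .
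$$
On the time scale $\Lambda$, a subject with $j$ past events makes a jump of type $x$ at rate $Z_j^x$, and $S_j$ is the total rate.

Constants $c,C>0$ may change from line to line. They depend only on $M,m,B$, and on $q$ and $\kappa$ where these appear. We write $\Theta(\ell_n)$ for a quantity between $c\ell_n$ and $C\ell_n$ for all large $n$, and $\|\cdot\|$ for the supremum norm.

## 3 Target parameter

The target $\Psi(P)$ is the expectation of $N^y(\tau)$ under the g-computation formula that sets the censoring intensity to zero. Summing over $k$ the probability that a $k$th event occurs gives $\Psi(P)=E\psi_\beta(Z)$, where
$$
\psi_\beta(Z)=\sum_{k\ge1}\Pi_k\int_{s\ge0,\ s_0+\dots+s_{k-1}\le1}\exp\Big\{-\sum_{j<k}(Z_j^y+Z_j^d)s_j\Big\}\,ds.\tag{2}
$$

The waiting times carry information about the totals $S_j$, whereas (2) requires the death rate separately. If $\gamma_j\ne0$, then
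$$
V=\frac{r_j^c(S_0-U)-(S_j-r_j^yU)}{r_j^c-r_j^d},\qquad\text{so that}\qquad \psi_\beta(Z)=U\,g_\beta(U,S_0,S_j).\tag{3}
$$
Suppose $\gamma_j\neq0$ throughout $B$. By (2), $g_\beta$ is then entire, satisfies $|g_\beta(z)|\le Ce^{C|z|}$ on $\mathbb C^3$, and depends smoothly on $\beta$.

The minimax risk is
$$R_n(B)=\inf_{\hat\psi_n}\sup_{P\in\mathcal M(B)}E_P|\hat\psi_n-\Psi(P)|.$$

We also allow a given initial estimate $\hat f$ with values in $[-M,M]^3$, obtained for example from an independent sample. Let $\mathcal M(B,\hat f,\delta)$ be the submodel with $\max_x\|f^x-\hat f^x\|\le\delta$. Let $R_n(B,\delta)$ be the supremum over $\hat f$ of the minimax risk in this submodel. Note that $\mathcal M(B)=\mathcal M(B,0,M)$.

## 4 Minimax estimation

### 4.1 Rates without regularity of the covariate effects

**Theorem 1.** *Under Assumption A the following hold.*

*(i) If $B$ contains a point with $\gamma_1=\dots=\gamma_m=0$, then $R_n(B)\ge c$.*

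*(ii) If, for some $j\ge2$, $\gamma_j\ne0$ throughout $B$, and $B$ contains a point with $\gamma_1=0$, then*
$$R_n(B)=e^{-\Theta(\ell_n)}.$$

*(iii) If $\gamma_1\ne0$ throughout $B$ and $B$ has nonempty interior, then*
$$R_n(B)=n^{-1/6}e^{-\Theta(\ell_n)}.$$

*(iv) Suppose $\gamma_1\ne0$ throughout $B$. Suppose also that $B$ is a single point, or that the model is restricted by $E[ZZ^\top]\succeq\kappa I$ for a fixed, sufficiently small $\kappa>0$. Then the minimax risk is*
$$n^{-1/2}e^{\Theta(\ell_n)}.$$

The upper bounds are attained by an estimator that does not use $L$. They therefore also hold when $Z$ is an unmeasured frailty with arbitrarily dependent bounded components. The lower bounds apply to all estimators, including those that use $L$.

Each distribution in the lower bounds has step-function covariate effects, and so has finite sectional variation norm and satisfies strong positivity. These norms have no common bound, so there is no conflict with asymptotic linearity at a fixed distribution.

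### 4.2 The rate condition for initial estimators

**Theorem 2.** *Under Assumption A, let $0<\delta_n\le M$.*

*(i) If $B$ contains a point with $\gamma_1=\dots=\gamma_m=0$, then $R_n(B,\delta_n)\ge c\delta_n^2$. Root-$n$ estimation thus requires $\delta_n=O(n^{-1/4})$.*

*(ii) If, for some $j$, $\gamma_j\ne0$ throughout $B$, then $R_n(B,\delta_n)=O(n^{-1/2})$ if and only if $\delta_n=O(n^{-a})$ for some $a>0$.*

As an example of (ii), let $L$ have a density bounded below on $[0,1]^d$, and let $f$ lie in a Hölder ball of any order $s>0$. Given $L$, the probability of a first jump of type $x$ by time $\tau$ is $Z^x(1-e^{-S_0})/S_0$. These three probabilities determine $Z$ smoothly. Histograms on half of the sample therefore estimate $f$ uniformly at a polynomial rate, outside an event of probability $O(1/n)$. Since $\Psi$ is bounded, root-$n$ estimation is possible for every $s>0$ and every $d$.

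### 4.3 Separate baseline intensities

Uniform consistency does not depend on the baseline being common.

**Theorem 3.** *Replace $\Lambda(dt)$ in (1) by $\lambda^x(t)\,dt$, with three unknown measurable functions $\lambda^x:[0,\tau]\to[e^{-M},e^M]$. Suppose that for every $\beta\in B$ the vectors $(1,\dots,1)$, $(r_j^d)_{j=0}^m$ and $(r_j^c)_{j=0}^m$ are linearly independent, which requires $m\ge2$. Then there is an estimator, not using $L$, whose maximal risk tends to zero.*

## 5 Estimation procedure

We define the estimator for $\mathcal M=\mathcal M(B,\hat f,\delta)$. For Theorem 1, take $\hat f=0$ and $\delta=M$.

Put $\hat Z=e^{\hat f(L)}$. Let $\mathcal G$ be the set of $C^3$ functions on $[e^{-M},e^M]^3$ whose derivatives of orders $0$ to $3$ are bounded by one. Let $T_1<T_2<\cdots$ be the jump times of any type, and $T_0=0$.

*1. Baseline estimation.* For $G\in\mathcal G$, $t\le\tau$ and $u\le v\le\tau$, define
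$$
H(G,t)=E\big[G(\hat Z)1\{T_1>t\}\big],\qquad
Q(u,v)=E\big[1\{N^y(u)\ge m,\ T^{\rm end}>\tau\}\,(N^y(\tau)-N^y(v))\big].
$$
Choose a member of $\mathcal M$ whose pair $(H,Q)$ is closest to the empirical pair in supremum norm, up to $1/n$. Let $\hat\Lambda$ be its baseline.

*2. Substitution.* For $k\ge0$, let $\mathcal E_{k,x}$ be the event that $k$ recurrences are followed by a jump of type $x$ by time $\tau$. On this event define $\sigma=(\sigma_0,\dots,\sigma_{k\wedge m})$ by
$$
\sigma_j=\Lambda(T_{j+1})-\Lambda(T_j)\quad(j<k\wedge m),\qquad \sigma_{k\wedge m}=\Lambda(T_{k+1})-\Lambda(T_{k\wedge m}).
$$
Put
$$F_{k,x}(G,u)=E\big[G(\hat Z)1\{\mathcal E_{k,x},\ \sigma\le u\}\big].$$
Let $\hat F$ be the empirical version, with $\hat\Lambda$ in place of $\Lambda$. Choose $\tilde P\in\mathcal M$ whose $F$ is closest to $\hat F$, up to $1/n$, in the supremum norm over $(k,x,G,u)$. The estimator is $\hat\psi_n=\Psi(\tilde P)$.

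Both families of population functions are separable in supremum norm. The choices can thus be made measurably from countable dense subsets.

## 6 Discussion

Dependence of censoring on past events is usually regarded only as a source of bias. In model (1) it can also separate death from censoring, because an event changes the mixture of the two risks while leaving the subject's covariate effects fixed. The exponent $1/6$ comes from populations whose relative risks lie close to a plane. At distance $\eta$ from the plane, the count effects can be moved by almost $\eta$ while the observed law moves by only $\eta^3$.

The lower bounds hold in every larger model, including models with interactions or separate baselines. The upper bounds use proportionality and randomized treatment, and Theorem 2(ii) uses supremum-norm accuracy. We make no claim that the estimator is efficient or easy to compute. The constants in $\Theta(\ell_n)$ and the minimax rates under separate baselines remain open.

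## Supplementary Material

In Sections A–C, $P$ and $\tilde P$ are two members of $\mathcal M(B,\hat f,\delta)$, and tildes mark quantities belonging to $\tilde P$. We write $\Delta E[\cdot]$ for the expectation under $P$ minus that under $\tilde P$. In such a difference, $Z_j^x$, $S_j$ and $\Pi_k$ are computed from each distribution's own parameters. The letters $D,K,q$ denote positive integers, with $q\ge3$.

We use two consequences of Stirling's formula. If $D=a\ell_n+O(1)$, then $D!=n^{a+o(1)}$ and $C^D=n^{o(1)}$. If $D$ is the least integer with $D!\ge1/\varepsilon$, then $C^D=\varepsilon^{-o(1)}$ as $\varepsilon\to0$.

### A Estimation of the baseline

**Lemma 1.** *If $\|H-\tilde H\|$ and $\|Q-\tilde Q\|$ are at most $\varepsilon$, then for all $D$ and $q$,*
$$
\|\Lambda-\tilde\Lambda\|\le CD^{2m}\varepsilon+C^D/D!\qquad\text{and}\qquad\|\Lambda-\tilde\Lambda\|\le C(\varepsilon+\delta^q).
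$$

*Proof.* Let $\mathcal L(s)=Ee^{-S_0s}$, so that $H(1,t)=\mathcal L(\Lambda(t))$. On bounded intervals, $-C\le\mathcal L'\le-c$. Given $L$, the recurrences after the $m$th form a Poisson process that does not affect the terminal intensities. Hence
$$
Q(u,v)=w(u)\{1-\Lambda(v)\},\qquad c\Lambda(u)^m\le w(u)\le C\Lambda(u)^m,\tag{4}
$$
where $w(u)=E[Z_m^y1\{N^y(u)\ge m,\ T^{\rm end}>\tau\}]$.

Let $h=1/(4D^2)$ and choose $u$ with $\Lambda(u)=h$. We may assume $\varepsilon\le ch^m$ for a small $c$, since otherwise the first bound is trivial. Comparing $H(1,u)$ with $\tilde H(1,u)$ gives $ch\le\tilde\Lambda(u)\le Ch$. Thus $\theta=w(u)/\tilde w(u)$ lies in $[c,C]$. With $A(s)=1-\theta+\theta s$, equation (4) gives
$$
|\tilde\Lambda(v)-A(\Lambda(v))|\le C\varepsilon h^{-m},\qquad v\ge u.\tag{5}
$$
Consequently $J=\mathcal L-\tilde{\mathcal L}\circ A$ is bounded by $C\varepsilon h^{-m}$ on $[h,1]$.

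On $[0,1]$, $J$ is within $C^D/D!$ of its Taylor polynomial $p$ of degree $D$. Markov's inequality $\|p'\|_{[0,1]}\le2D^2\|p\|_{[0,1]}$ gives $\|p\|_{[0,1]}\le2\|p\|_{[h,1]}$. Therefore
$$\|J\|_{[0,1]}\le CD^{2m}\varepsilon+C^D/D!.$$
Since $J(0)=1-\tilde{\mathcal L}(1-\theta)$, we have $|1-\theta|\le C\|J\|_{[0,1]}$. It follows that $\|\mathcal L-\tilde{\mathcal L}\|_{[0,1]}\le C\|J\|_{[0,1]}$. Comparing $H(1,\cdot)$ with $\tilde H(1,\cdot)$ now yields
$$
\|\Lambda-\tilde\Lambda\|\le C(\varepsilon+\|J\|_{[0,1]}),\tag{6}
$$
which proves the first bound. In particular $\|\Lambda-\tilde\Lambda\|\le C\varepsilon^{1/2}$.

For the second bound, repeat the construction with $h=1/4$. By (5) and the bound just obtained, $|1-\theta|\le C\varepsilon^{1/2}$. Fix $s_*\in[0,1]$, put $\hat S_0=\sum_x\hat Z^x$, and consider
$$
J_*(s)=E\big[e^{\hat S_0(s-s_*)-S_0s}\big]-\tilde E\big[e^{\hat S_0(s-s_*)-S_0A(s)}\big].
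$$
The weight $e^{\hat S_0(s-s_*)}$ is a bounded multiple of a member of $\mathcal G$. So (5) gives $|J_*|\le C\varepsilon$ on $[1/4,1]$. The $q$th derivative of $J_*$ on $[0,1]$ is at most $C(\delta+|1-\theta|)^q\le C(\delta^q+\varepsilon)$. Taylor's formula and the equivalence of norms on polynomials of degree less than $q$ give $\|J_*\|_{[0,1]}\le C(\varepsilon+\delta^q)$. Since $J_*(s_*)=J(s_*)$, (6) completes the proof. ∎

We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1). For a pointwise measurable VC class of subsets of an event $\mathcal E$, the expected supremum of $|\mathbb P_n-P|$ is at most $C\{P(\mathcal E)/n\}^{1/2}$, where $C$ depends only on the VC dimension.

Each $G\in\mathcal G$ is an integral of orthant indicators against a signed measure of bounded mass. Also, $N^y(\tau)-N^y(v)$ is a sum over $k$ of indicators that the $k$th recurrence falls in $(v,\tau]$, and $\sum_kP(N^y(\tau)\ge k)^{1/2}\le C$. Hence the empirical versions of $H$ and $Q$, and that of $F$ computed with the true $\Lambda$, have expected supremum error at most $Cn^{-1/2}$.

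Put $k'=\max(k-m,0)$ and $S=(S_0,\dots,S_{k\wedge m})$. Given $L$, the subdensity of $\sigma$ on $\mathcal E_{k,x}$ is
$$
\Pi_kZ_k^x\,e^{-S\cdot\sigma}\,\frac{\sigma_m^{k'}}{k'!},\qquad \sigma\ge0,\quad \sum_j\sigma_j\le1,\tag{7}
$$
where the last factor is one if $k\le m$. This is bounded uniformly in $k$.

Replacing $\Lambda$ by $\hat\Lambda$ moves each $\sigma_j$ by at most $2\|\hat\Lambda-\Lambda\|$. Bracketing between shifted orthants therefore gives $E\|\hat F-F\|\le C(n^{-1/2}+E\|\hat\Lambda-\Lambda\|)$. By Lemma 1, with $D=\lceil\ell_n\rceil$ in its first bound, the fitted distribution $\tilde P$ satisfies
$$
E\|F-\tilde F\|\le Cn^{-1/2}(\log n)^{2m}\qquad\text{and}\qquad E\|F-\tilde F\|\le C(n^{-1/2}+\delta^q).\tag{8}
$$

### B Moments and count effects

In this section and the next, $\varepsilon=\|F-\tilde F\|$.

**Lemma 2.** *For every $k$, $x$ and multi-index $\alpha=(\alpha_0,\dots,\alpha_{k\wedge m})$ with $|\alpha|\le D$,*
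$$
|\Delta E[\Pi_kZ_k^xS^\alpha]|\le C^{k+D}\alpha!\,(k!\,\varepsilon+1/D!).
$$

*Proof.* Let $u$ lie in the cube $I=[0,1/(m+1)]^{(k\wedge m)+1}$. By (7),
$$
(F_{k,x}-\tilde F_{k,x})(1,u)=\sum_\alpha\frac{(-1)^{|\alpha|}\Delta E[\Pi_kZ_k^xS^\alpha]}{\alpha!\,k'!}\int_{[0,u]}\sigma^\alpha\sigma_m^{k'}\,d\sigma .
$$
The terms with $|\alpha|>D$ contribute at most $C^{k+D}/(k'!D!)$. The remaining terms form a polynomial of degree at most $k+D+1$ in each variable, bounded on $I$ by $\varepsilon+C^{k+D}/(k'!D!)$.

A polynomial of degree $N\ge1$ bounded by one on a fixed interval has coefficients at most $C^N$, as its Chebyshev expansion shows. Apply this in each variable. For $|\alpha|\le D$, the integrals are distinct monomials in $u$ with coefficients at least $C^{-(k+D)}$. The claim follows. ∎

We also need a bound for smooth test functions. Let $\phi(z,\sigma)$ be smooth, and zero for $\sigma$ outside a compact subset of the interior of $I$. Then
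$$
\Big|\Delta E\Big[\Pi_kZ_k^x\int\phi(\hat Z,\sigma)e^{-S\cdot\sigma}d\sigma\Big]\Big|\le C_{\phi,k}\,\varepsilon.\tag{9}
$$
Indeed, by (7) the expectation is that of $1\{\mathcal E_{k,x}\}\phi(\hat Z,\sigma)k'!/\sigma_m^{k'}$, and we integrate by parts once in each $\sigma_j$. The constant depends only on $k$, the support and finitely many derivatives of $\phi$.

Write
$$\omega_{K,D}=C^{K+D}(K!\,\varepsilon+1/D!).$$
We also use the following approximation, obtained by truncating a binomial series. On a compact subinterval of $(0,\infty)$, a fixed negative power is within $Ce^{-cK}$ of a polynomial of degree $K$ with coefficients at most $C^K$.

**Lemma 3.** *Suppose that one of the $\gamma_j$ is nonzero throughout $B$. Then for all $K$ and $D$,*
$$
|\beta-\tilde\beta|\le\omega_{K,D}^{1/2}+Ce^{-cK}\varepsilon^{1/3}.
$$
*In particular $|\beta-\tilde\beta|\le C\varepsilon^{1/3}$. If $E[ZZ^\top]\succeq\kappa I$, then $|\beta-\tilde\beta|\le C\varepsilon$.*

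*Proof.* Put $X=(Z_m^x)_x$ and $b_j^x=r_j^x/r_m^x$, so that $S_j=b_j\cdot X$. Since $r_j^x=b_j^x/b_0^x$, it suffices to bound $v=b_j-\tilde b_j$ for each $j<m$.

*A second-moment bound.* Fix a nonzero smooth $\phi(\sigma)\ge0$ of $m+1$ variables, supported as in (9). Let $\hat\phi(S)=\int\phi(\sigma)e^{-S\cdot\sigma}d\sigma$ and $\Omega=\Pi_mS_m\hat\phi(S)$. Then $\Omega\ge c$.

Multiplying $\hat\phi$ by $S_i$ corresponds to differentiating $\phi$ in $\sigma_i$. Moreover $\Pi_mX^y=\Pi_{m+1}$ and $S_m=\sum_xX^x$. Hence (9), with $k=m$ and $k=m+1$, gives
$$
|\Delta E[\Omega hX^x]|+|\Delta E[\Omega hS_j]|\le C\varepsilon\qquad\text{for }h\in\{X^y,S_0,\dots,S_m\}.
$$
The variable $S_j-\tilde b_j\cdot X$ equals $v\cdot X$ under $P$ and zero under $\tilde P$. Thus $|E[\Omega h\,(v\cdot X)]|\le C\varepsilon$. By (3), $v\cdot X$ is a linear combination of the variables $h$ with coefficients at most $C|v|$. Using symmetry for $\tilde P$, we obtain
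$$
E(v\cdot X)^2+\tilde E(v\cdot X)^2\le C\varepsilon|v|.\tag{10}
$$
Under non-collinearity the left side is at least $c|v|^2$, which proves the last assertion.

*A first-moment identity.* Let $\mu^x=E[\Pi_jZ_j^x]=b_j^xE[\Pi_jX^x]$, which lies in $[c,C]$. Then
$$
\tilde E[\Pi_j\,v\cdot X]-E[\Pi_j\,v\cdot X]=\sum_x\frac{\mu^x(v^x)^2}{b_j^x\tilde b_j^x}+\sum_x\frac{v^x(\tilde\mu^x-\mu^x)}{\tilde b_j^x}.\tag{11}
$$
The first sum is at least $c|v|^2$. By Lemma 2, the second is at most $\omega_{K,D}$ in absolute value.

*Combining the two.* The variable $\Pi_j$ is a bounded constant times $\Pi_m(X^y)^{j-m}$. Replace the negative power by its approximating polynomial of degree $K$. By (10), this changes $E[\Pi_j\,v\cdot X]$ by at most $Ce^{-cK}(\varepsilon|v|)^{1/2}$. What remains is a combination, with coefficients at most $C^K$, of
$$
E[\Pi_k\,v\cdot X]=\Delta E[\Pi_{k-1}Z_{k-1}^yS_j]-\sum_x\tilde b_j^x\,\Delta E[\Pi_kZ_k^x],\qquad m\le k\le m+K.
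$$
Lemma 2 applies because $j\le m-1$, and bounds the combination by $\omega_{K,D}$. The same argument applies under $\tilde P$. Therefore (11) gives
$$
|v|^2\le\omega_{K,D}+Ce^{-cK}(\varepsilon|v|)^{1/2},
$$
which implies the first assertion. For the second, take $K=1$ and the least $D$ with $D!\ge1/\varepsilon$. ∎

### C Upper bounds

**Upper bounds in Theorem 1.** Fix $j$ with $\gamma_j\neq0$ throughout $B$. Lemma 2 controls $\Delta E[\Pi_iS_0^aS_j^b]$ for every $i\ge j$. If $i>j$ or $b=0$, take $k=i-1$ and $x=y$. If $i=j$ and $b\ge1$, take $k=j$ and sum over $x$. Since $\Pi_i=U^i\prod_{l<i}r_l^y$, we get, for $i\ge j$ and $a+b\le D$,
$$
|\Delta E[U^iS_0^aS_j^b]|\le C^{i+a+b}|\beta-\tilde\beta|+C^{i+D}a!\,b!\,(i!\,\varepsilon+1/D!).
$$

By Cauchy's estimates, the Taylor coefficients of $g_\beta$ of total degree $N$ are at most $C^{N+1}/N!$. Apply the last display to the terms of degree at most $D$, using $(i+i')!\le2^{i+i'}i!\,i'!$. Bound the other terms by their absolute values. With the same function $g_\beta$ in both expectations, this gives
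$$
|\Delta E[U^ig_\beta(U,S_0,S_j)]|\le C^i|\beta-\tilde\beta|+\omega_{i,D},\qquad i\ge j.\tag{12}
$$

Replacing $g_{\tilde\beta}$ by $g_\beta$ in $\Psi(\tilde P)$ costs at most $C|\beta-\tilde\beta|$. If $j=1$, then (3) and (12) give
$$
|\Psi(P)-\Psi(\tilde P)|\le C|\beta-\tilde\beta|+\omega_{1,D}.\tag{13}
$$
If $j\ge2$, write $U=U^jU^{1-j}$ and approximate $U^{1-j}$ by a polynomial of degree $K$. Then (12) gives
$$
|\Psi(P)-\Psi(\tilde P)|\le Ce^{-cK}+C^K|\beta-\tilde\beta|+\omega_{K,D}.\tag{14}
$$

Now let $\tilde P$ be the fitted distribution, $D=\lceil\ell_n\rceil$ and $K=\lceil\ell_n/20\rceil$. By (8),
$$E\omega_{1,D}\le n^{-1/2}e^{C\ell_n},\qquad E\omega_{K,D}\le n^{-9/20+o(1)}.$$
Lemma 3 and Jensen's inequality give, for large $n$,
$$
E|\beta-\tilde\beta|\le n^{-9/40+o(1)}+Ce^{-cK}n^{-1/6}(\log n)^{2m/3}\le n^{-1/6}e^{-c\ell_n}.
$$
Thus (14) proves the upper bound in (ii), and (13) proves that in (iii). In (iv), $|\beta-\tilde\beta|$ is zero or at most $C\varepsilon$, and (13) applies again. ∎

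**Sufficiency in Theorem 2(ii).** Define $\hat S_j=\sum_xr_j^x\hat Z^x$ and $\hat X^y=r_m^y\hat Z^y$, using the coefficients of $P$ under both distributions. By Lemma 3, under both distributions these are within $C(\delta+\varepsilon^{1/3})$ of $S_j$ and $X^y$. Since $q\ge3$, the $q$th power of this distance is at most $C\varepsilon'$, where $\varepsilon'=\varepsilon+\delta^q$.

For $|\alpha|<q$, choose smooth functions $\phi_\alpha$, compactly supported in the interior of $I$, such that
$$\int\phi_\alpha(\sigma)(-\sigma)^{\alpha'}d\sigma=\alpha!\,1\{\alpha=\alpha'\},\qquad|\alpha'|<q.$$
They exist because monomials are linearly independent on open sets. Taylor's formula gives
$$\int\phi_\alpha(\sigma)e^{-(S-\hat S)\cdot\sigma}d\sigma=(S-\hat S)^\alpha+O(\varepsilon').$$
Apply (9) to $G(\hat Z)e^{\hat S\cdot\sigma}\phi_\alpha(\sigma)$ for a smooth $G$. For $k\le m+q$ we obtain
$$
\Delta E[G(\hat Z)\Pi_kZ_k^x(S-\hat S)^\alpha]=O(\varepsilon'),\tag{15}
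$$
with a constant depending on finitely many derivatives of $G$.

Let $h$ be a smooth function of $(X^y,S_0,\dots,S_m)$ on the positive orthant. Expand it to order $q-1$ about $(\hat X^y,\hat S)$, multiply out the powers of $X^y-\hat X^y$, and use $\Pi_m(X^y)^i=\Pi_{m+i}$. Then (15) gives $\Delta E[\Pi_mX^xh]=O(\varepsilon')$. Applying this to $h/S_m$ and summing over $x$ gives $\Delta E[\Pi_mh]=O(\varepsilon')$.

For $j<m$ we have
$$
b_j^x=\frac{E[\Pi_jZ_j^x]\;E[\Pi_m(X^y)^{j-m}]}{E[\Pi_j]\;E[\Pi_m(X^y)^{j-m}X^x]}.
$$
All four expectations lie in $[c,C]$ and differ by $O(\varepsilon')$ between $P$ and $\tilde P$. Hence $|\beta-\tilde\beta|\le C\varepsilon'$.

By (3), $\psi_\beta=\Pi_mh_\beta(X^y,S)$, with $h_\beta$ smooth in its arguments and in $\beta$. So $|\Psi(P)-\Psi(\tilde P)|\le C\varepsilon'$. By (8), the risk is at most $C(n^{-1/2}+\delta^q)$, uniformly in $\hat f$. If $\delta_n=O(n^{-a})$, take $q\ge1/(2a)$. ∎

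### D Lower bounds

Rescale time so that $\tau=1$, and take $\Lambda(t)=t$ and $\hat f=0$. A *hypothesis* consists of a coefficient $\beta\in B$ and a finitely supported law $\mu$ of $Z$. All supports below lie in $[e^{-M},e^M]^3$ when $a>0$ is a sufficiently small constant and $n$ is large.

#### D.1 Preliminaries

Let $P_*$ be the law of the counting processes when all three rates equal one. Let $N$ be the total number of jumps, which under $P_*$ is dominated by a Poisson variable with mean three. For a given path, let $n_j^x$ count the jumps of type $x$ made while $N^y(t-)\wedge m=j$, and let $\sigma_j$ be the time at risk in that state. Given $Z$, the likelihood ratio with respect to $P_*$ is
$$
p=\prod_{j=0}^m\prod_x(Z_j^x)^{n_j^x}\exp\{-(Z_j^x-1)\sigma_j\}.\tag{16}
$$
Choose $C_0$ so that $p\ge C_0^{-N-1}$ throughout the model, and put $\|g\|_*^2=E_*[C_0^{N+1}|g|^2]$. For a hypothesis, write $\bar p=\int p\,d\mu$.

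**Lemma 4.** *Suppose two hypotheses have targets $\Psi_0,\Psi_1$ and satisfy $\|\bar p_0-\bar p_1\|_*\le n^{-1/2}$. Then every estimator has maximal risk at least $|\Psi_0-\Psi_1|/6$ over the distributions whose $\beta$ and law of $Z$ agree with one of the hypotheses.*

*Proof.* Let $L$ be uniform on $[0,1]$, ignoring any other coordinates, and split $[0,1]$ into $k$ equal cells. Given a hypothesis, choose a step function $\zeta$ on $[0,1)$ that maps Lebesgue measure to $\mu$. On cell $i$ set $Z=\zeta((kL+\xi_i)\bmod1)$. For every choice of the shifts $\xi_i$, the law of $Z$ is exactly $\mu$.

Now draw the shifts independently and uniformly. With probability at least $1-n^2/k$, the subjects occupy different cells. Given such covariates, their paths are independent with density $\bar p$.

The chi-squared divergence between $\bar p_0$ and $\bar p_1$ is at most $1/n$. The total variation distance between the two mixed laws of the sample is therefore at most $\frac12(e-1)^{1/2}+n^2/k$, which is below $2/3$ for large $k$. The sum of the two Bayes risks is thus at least $|\Psi_0-\Psi_1|/3$. ∎

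*Taylor remainders.* For complex rates of modulus at most $R\ge1$, (16) gives $|p|\le R^Ne^{3(R+1)}$. Hence $\|p\|_*\le e^{CR^2}$. Likewise $|\psi|\le e^{CR}$ by (2).

Suppose the rates are affine in a variable $u$, with bounded coefficients. Cauchy's estimate on the circle of radius $\sqrt l$ bounds the $l$th Taylor coefficient at zero by $C^{l+1}/\sqrt{l!}$. For $|u|\le2$, the remainder after degree $D$ is therefore at most
$$
t_D=C^D/\sqrt{D!},\tag{17}
$$
in $\|\cdot\|_*$ for $p$ and in absolute value for $\psi$. The same holds for derivatives in further parameters on which the coefficients depend holomorphically. For $D=\lceil2\ell_n\rceil$ we have $t_D=n^{-1+o(1)}$.

*Two signed measures.* For $k=1,2$, let $\nu_k$ put mass proportional to $(-1)^i\binom Di u_i^{-k}$ at $u_i=1+ia/D$, for $i=0,\dots,D$. Normalize it so that $|\nu_k|$ is a probability measure. A $D$th difference annihilates polynomials of degree below $D$, and
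$$\sum_i(-1)^i\binom Di\frac1{u_i}=\frac{D!\,(a/D)^D}{\prod_iu_i}.$$
For fixed $a$ it follows that
$$
\int u^l\,d\nu_k=0\quad(k\le l<k+D),\qquad\int u^{k-1}d\nu_k\ge C^{-D}.\tag{18}
$$

#### D.2 Theorems 1(i) and 2(i)

Take $\beta$ with all $\gamma_j=0$. Compare $Z=(1,1,1)$ with $Z=(1,1+a\xi,1-a\xi)$, where $\xi$ is a fair sign. No $S_j$ depends on $\xi$, and a path has at most one terminal jump. So (16) is affine in $\xi$, and $\bar p_0=\bar p_1$.

By (2), $\partial_V^2\psi_\beta\ge c$, so the targets differ by at least $ca^2$. Apply Lemma 4, with $a$ fixed for Theorem 1 and $a=c\delta_n$ for Theorem 2. ∎

#### D.3 Theorem 1(ii)

Take $\beta$ with $\gamma_1=0$, let $D=\lceil2\ell_n\rceil$, and draw $U$ from $|\nu_2|$. Under the first hypothesis, $(V,W)=(1+a\xi,1-a\xi)$ at the positive atoms of $\nu_2$, where $\xi$ is a fair sign, and $(V,W)=(1,1)$ at the negative atoms. The second hypothesis exchanges the two sets of atoms. Then $\bar p_0-\bar p_1=\int J_p\,d\nu_2$, where
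$$
J_p(u)=\tfrac12\{p(u,1+a,1-a)+p(u,1-a,1+a)\}-p(u,1,1).
$$

On paths with at most one recurrence, $J_p=0$ by the argument of D.2. On all other paths, $J_p$ is divisible by $u^2$. So (17) and (18) give $\|\bar p_0-\bar p_1\|_*\le Ct_D$.

Define $J_\psi$ in the same way. Then $J_\psi(0)=0$. Also $J_\psi'(0)>0$, because $\partial_U\psi_\beta=\int_0^1e^{-Vs}ds$ at $U=0$, and this is strictly convex in $V$. The targets therefore differ by at least $cC^{-D}-Ct_D\ge e^{-C\ell_n}$. Lemma 4 applies for large $n$. ∎

#### D.4 Theorem 1(iii)

Fix an interior point of $B$, with multipliers $r_j^x$. Put $Y(u)=(3-u)/2$. For small $z$ and $w$, consider the relative risks
$$
Z=\big(u,\ (1+w)Y(u)-z,\ (1-w)Y(u)+z\big),
$$
together with the multipliers
$$
\big(r_j^y,\ r_j^d/(1+w),\ r_j^c/(1-w)\big),\qquad j\ge1.
$$
Write $p(u,z,w)$ and $\psi(u,z,w)$ for the resulting likelihood ratio and conditional target. We always have $S_0=3$. When $z=0$, the rates after the first recurrence do not depend on $w$.

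Let $D=\lceil2\ell_n\rceil$. Draw $U$ from $|\nu_1|$, and let $\xi(u)$ be the sign of $\nu_1$ at $u$. For a small constant $c_1$, set
$$
\eta=c_1n^{-1/6},\qquad\vartheta=\eta\,\frac{E\xi(U)}{EY(U)}.
$$
By (18), $\eta C^{-D}\le\vartheta\le2\eta$. The two hypotheses are
$$(u,z,w)=(U,\ \eta\xi(U),\ \vartheta)\qquad\text{and}\qquad(u,z,w)=(U,\ -\eta\xi(U),\ -\vartheta).$$
Their coefficients belong to $B$ for large $n$.

*Paths without a recurrence.* Since $S_0=3$, the likelihood ratio of such a path is affine in $Z$. The choice of $\vartheta$ makes $EZ$ the same under both hypotheses. Thus $\bar p_0=\bar p_1$ on these paths.

*Paths with a recurrence.* Here $p$ vanishes at $u=0$, and $p(u,0,w)$ does not depend on $w$. For $|z|,|w|\le2\eta$, Taylor's formula in $\|\cdot\|_*$ gives
$$
p(u,z,w)=p(u,0,0)+z\,\partial_zp(u,0,w)+\tfrac12z^2\,\partial_z^2p(u,0,0)+O(\eta^3).
$$
The first and third terms have the same mean under both hypotheses, since $z^2=\eta^2$. The mean of the second is $\pm\eta\int\partial_zp(u,0,\pm\vartheta)\,d\nu_1(u)$. Its integrand vanishes at $u=0$, so by (17) and (18) its norm is at most $Ct_D$. For small $c_1$ and large $n$, it follows that
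$$\|\bar p_0-\bar p_1\|_*\le C(\eta^3+t_D)\le n^{-1/2}.$$

*The targets.* Similarly,
$$
\psi(u,z,w)=\psi(u,0,w)+z\,\partial_z\psi(u,0,w)+\tfrac12z^2\,\partial_z^2\psi(u,0,0)+O(\eta^3).
$$
Since $\psi$ vanishes at $u=0$, the last three terms contribute $O(\eta^3+t_D)$ to the difference of the targets. In the first term, $w$ enters only through the death rate $(1+w)Y(u)$ before the first recurrence. By (2), $\partial_w\psi(u,0,w)\le-c$ for $u\in[1,1+a]$. Therefore
$$
|\Psi_0-\Psi_1|\ge c\vartheta-C(\eta^3+t_D)\ge n^{-1/6}e^{-C\ell_n}.
$$
Lemma 4 completes the proof. ∎

#### D.5 Theorem 1(iv) and necessity in Theorem 2(ii)

Fix $\beta\in B$. Choose $\theta\in(0,1)$ so that every $e_j=r_j^d-\theta r_j^c$ is positive. Put $s_0=\max_je_j$, and fix $s_1$ with $s_0<s_1<\max_jr_j^d$. Consider $Z=(1,1+\xi,1-\theta\xi)$ for $\xi\in[0,a]$.

On each path, (16) has the form
$$p=(A_0+A_1\xi)e^{-s\xi},\qquad s=\sum_je_j\sigma_j\in[0,s_0],\qquad|A_0|,|A_1|\le C^{N+1}.$$
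By (2), $\psi_\beta=\int e^{-s\xi}\pi(ds)$ for a finite positive measure $\pi$ on $[0,\infty)$. This measure charges $[s_1,\infty)$. Indeed, in the term $k=m+1$ of (2), almost all of the time can be spent in the state that maximizes $r_j^d$.

Let $\mu_0$ and $\mu_1$ put mass $2^{1-D}\binom Di$ at $\xi=ia/D$, for even and odd $i$ respectively. Then
$$
\int e^{-s\xi}d(\mu_0-\mu_1)=2^{1-D}(1-e^{-sa/D})^D .
$$
Put $y=\{s_0a/(2D)\}^D$. On $[0,s_0]$, this function of $s$ and its derivative are at most $CDy$. The function is nonnegative and increasing, and its value at $s_1$ is at least $2e^{-s_1a}y(s_1/s_0)^D$. Hence
$$
\|\bar p_0-\bar p_1\|_*\le CDy,\qquad|\Psi_0-\Psi_1|\ge c\,y\,(s_1/s_0)^D,
$$
with constants independent of $D$ and of small $a$.

Suppose $y\ge n^{-1/2}$. Give $\mu_0$ and $\mu_1$ the weight $cn^{-1/2}/(Dy)\le1/2$, and put the remaining mass on a common law $\mu_*$. Lemma 4 then bounds the risk below by
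$$
c\,n^{-1/2}(s_1/s_0)^D/D.\tag{19}
$$

For Theorem 1(iv), fix $a$ and take $D=\lceil\ell_n/4\rceil$, so that $y=n^{-1/4+o(1)}$. Choose $\mu_*$ finitely supported with a nonsingular second-moment matrix. Both hypotheses have the same $\beta$ and satisfy $E[ZZ^\top]\succeq\kappa I$ for small $\kappa$. So (19) proves both versions of (iv).

For Theorem 2(ii), suppose that $\delta_n$ is not $O(n^{-b})$ for any $b>0$. Take $a=c\delta_n$, and let $\mu_*$ be the point mass at $(1,1,1)$. For each fixed $D$, we have $y\ge n^{-1/2}$ for infinitely many $n$. Since $D$ is arbitrary, (19) gives $\limsup_n\sqrt n\,R_n(B,\delta_n)=\infty$. ∎

### E Proof of Theorem 3

We first show that two parameter values giving the same law of the counting processes give the same target. Write $\Lambda^x(t)=\int_0^t\lambda^x$, and define $X$ and $b_j^x$ as in Lemma 3. For this argument we may move constant factors between $\lambda^x$ and $Z^x$.

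Normalize $\Lambda^y(\tau)=\tilde\Lambda^y(\tau)=1$. The factorization in (4) holds with $\Lambda^y$ in place of $\Lambda$. Letting $u\downarrow0$ in $Q(u,v)/Q(u,u)$ gives $\Lambda^y=\tilde\Lambda^y$.

For $0=t_0\le t_1\le\dots\le t_{m+1}\le\tau$, put
$$
\Gamma^x(\mathbf t)=\sum_{j=0}^mb_j^x\{\Lambda^x(t_{j+1})-\Lambda^x(t_j)\},\qquad e(\mathbf t)=\Pi_m\exp\{-X\cdot\Gamma(\mathbf t)\}.
$$
Consider paths with their first $m$ recurrences at $t_1,\dots,t_m$, which are at risk at $t_{m+1}$ after exactly $k$ further recurrences. Consider also the same paths with a jump of type $x$ at $t_{m+1}$. Equating densities gives, for $\phi(u)=u^k$ and almost all $\mathbf t$,
$$
E[\phi(X^y)e(\mathbf t)]=\tilde E[\phi(X^y)\tilde e(\mathbf t)],\qquad
E[\phi(X^y)X^xe(\mathbf t)]=h^x(t_{m+1})\,\tilde E[\phi(X^y)X^x\tilde e(\mathbf t)],\tag{20}
$$
where $h^x=\tilde\lambda^x/\lambda^x$.

The expectations are positive and continuous in $\mathbf t$. So $h^x$ has a continuous positive version for which (20) holds at every $\mathbf t$. Polynomial approximation extends (20) to all continuous $\phi$. We have $h^y=1$, and we rescale so that $h^d(0)=h^c(0)=1$.

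*The coefficients agree.* Fix $j<m$ and put $v=b_j-\tilde b_j$. Choose a sequence $u\downarrow0$ along which $\Lambda^x(u)/u\to a^x>0$ for each $x$. Then $\tilde\Lambda^x(u)/u\to a^x$ as well.

In the first identity of (20), take $\phi(X^y)=(X^y)^{j-m}$, $t_1=\dots=t_j=0$ and $t_{j+1}=\dots=t_{m+1}=u$. Subtract its value at $u=0$, divide by $u$, and use the second identity at $\mathbf t=0$. In the limit,
$$\sum_xa^xv^xE[\Pi_jX^x]=0=\sum_xa^xv^x\tilde E[\Pi_jX^x].$$
Next, equate the densities of $j$ recurrences followed by a jump of type $x$, and let all times tend to zero. This gives $\mu^x=\tilde\mu^x$, where $\mu^x=E[\Pi_jZ_j^x]$. Subtracting the two sums as in (11) yields $\sum_xa^x\mu^x(v^x)^2/(b_j^x\tilde b_j^x)=0$. So $v=0$.

*The baselines agree.* Let $u\in(0,\tau)$ be a common Lebesgue point of the $\lambda^x$, and let $t>u$. For $j<m$, take $t_1=\dots=t_j=u$, $t_{j+1}=\dots=t_m=u+\eta$ and $t_{m+1}=t$. With $\phi=1$, differentiate the first identity of (20) at $\eta=0$ and use the second. This gives
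$$
\sum_{x=d,c}(b_j^x-1)\,\lambda^x(u)\Big\{1-\frac{h^x(u)}{h^x(t)}\Big\}E[X^xe(u,\dots,u,t)]=0,\qquad j<m.
$$
By the rank condition, $(b_j^d-1)_{j<m}$ and $(b_j^c-1)_{j<m}$ are linearly independent. Hence $h^x(u)=h^x(t)$, and continuity gives $h^x\equiv1$.

*The laws of $X$ agree.* We now have $\Gamma=\tilde\Gamma$. For continuous $\phi$, consider the entire function
$$J(g,g')=\Delta E\big[\Pi_m\phi(X^y)e^{-gX^d-g'X^c}\big].$$
By (20), applied to $\phi(X^y)e^{X^y\Gamma^y(\mathbf t)}$, it vanishes at every point $(\Gamma^d(\mathbf t),\Gamma^c(\mathbf t))$. Taking $t_{j+1}=u+\eta(s_0+\dots+s_j)$ with $s_j\ge0$ produces the points
$$
g_0+\eta\sum_{j=0}^ms_j\big(b_j^d\lambda^d(u),\ b_j^c\lambda^c(u)\big)+o(\eta)
$$
for a fixed $g_0$. By the rank condition, these directions fill a cone with nonempty interior. The lowest nonzero homogeneous Taylor term of $J$ at $g_0$ would have to vanish on this cone, which is impossible. So $J\equiv0$.

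The laws of $X$ weighted by $\Pi_m$ therefore agree. Since $\Pi_m$ is the same positive function of $X$ in both models, the laws of $X$ agree, and so do the targets.

*Uniform consistency.* In the original normalization, the set of parameters $(\text{law of }Z,\beta,\Lambda^y,\Lambda^d,\Lambda^c)$ is compact, under weak convergence of the law and uniform convergence of the cumulative baselines. Enumerate as $A_1,A_2,\dots$ the events that finitely many initial jumps have specified types and occur by specified times in $\tau(\mathbb Q\cap[0,1])$. These events determine the law of the counting processes.

Each $P(A_l)$ is continuous in the parameter. Indeed, its integrand is a product of baselines in separate variables, which converges weak-star, times a factor that converges uniformly. The same holds for each term of the series for $\Psi$, and this series converges uniformly.

By compactness and identification, $\Psi$ is uniformly continuous with respect to the distance $\sum_l2^{-l}|P(A_l)-\tilde P(A_l)|$. In this distance, the empirical distribution has expected error at most $n^{-1/2}$. Since $\Psi$ is bounded, evaluating it at an approximate minimum-distance fit gives maximal risk tending to zero. ∎
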